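\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathbb M}
\newcommand{\vmu}{\vec{\mu}}
\newcommand{\vzeta}{\vec{\zeta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{prob}{Problem}

\begin{document}
\title{On the inflation of prices in semi-discrete partitions of vector-valued measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In semi-discrete optimal transport of vector-valued measures a feasible demand may have no equilibrium price. We ask how large the prices must be to meet it up to an error $\eps$. For a convex cake with affine layers, every feasible demand and every Lipschitz cost, the exact order is $\eps^{-1+2^{-k}}$, where the integer $k$ is determined by finite exchanges between the agents. An equilibrium exists if and only if no such exchange is profitable. Otherwise the market inflates the prices at one of the rates $t^{1/3},t^{3/7},t^{7/15},\ldots$ For general non-degenerate cakes and $n$ agents we prove the uniform bound $\eps^{-1+2^{-n}}$, which is sharp from three layers on.
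\end{abstract}

\section{Introduction}
A baker sells a cake of $q$ layers to $n$ agents. Every agent needs a prescribed amount of each layer and offers a price for it, and every vertical piece goes to the agent who yields the largest profit. Gover and Wolansky \cite{GW} found that for $q>1$ there may be no prices at which the agents receive what they need, even though the cake can be cut so that they do.

What does the market do in that case? An agent who receives too little of a layer will raise his offer, and one who receives too much will lower it. Are the demands met in the limit? How large must the prices become before the error falls below $\eps$? Can one tell in advance whether they will stay bounded?

In this note we answer these questions for a convex cake with affine layers, for every feasible demand and every Lipschitz cost. An equilibrium exists exactly when no exchange of finitely many points lowers the cost (Theorem \ref{exist}). For these cakes this settles the semi-discrete case of the question on dual maximizers in \cite{GW}. If there is no equilibrium, the smallest adequate prices have one of the orders $\eps^{-1/2},\eps^{-3/4},\eps^{-7/8},\ldots$, and nothing in between occurs (Theorem \ref{rate}). This determines the growth of the prices in time (Theorem \ref{flow}).

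For more general cakes we give a bound which is uniform in the demand and the cost (Theorem \ref{uniform}). It reveals a difference between two layers and three. With two layers, prices of order $\eps^{-1/2}$ always suffice. With three, prices of size $2^{2^n}$ may be needed just to certify the optimal cost to a fixed accuracy (Theorem \ref{example}).

The market splits into nested sub-markets, and this structure is not new. It is an instance of facial reduction \cite{BW}, and for polyhedral subdivisions it is essentially the regularity tree of Jaume and Rote \cite{JR}. Bourne, Gallou\"et, M\'erigot and Natale \cite{BGMN} and Whitmeyer \cite{Wh} use nested power diagrams to describe the extreme demands with given masses. The loss of a square root at each step of a facial reduction is familiar from Sturm's error bound in semidefinite programming \cite{St}. Our main point is that the resulting rate for the prices is exact for each individual demand and cost, once the steps are counted in a way which depends on the cost.

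\section{Equilibrium prices}
Let $X$ be a compact metric space and $\vmu=(\mu^1,\ldots,\mu^q)$ non-negative Borel measures whose sum $\mu$ is a non-atomic probability. Put $\vzeta=d\vmu/d\mu$. We complete a sub-partition $A_1,\ldots,A_n$ to a partition $A$ by giving the remainder $A_0$ to a null agent, and write $I=\{0,\ldots,n\}$. Partitions are identified up to null sets, and
$$\dist(A,B):=1-\sum_{i\in I}\mu(A_i\cap B_i).$$
Let $M(A)$ be the $n\times q$ matrix with rows $m_i=\vmu(A_i)$, $1\le i\le n$, and put $m_0=\vmu(A_0)$. The set of these matrices, the feasible {\em demands}, is $\cM(n,\vmu)$. Matrices carry the Euclidean norm and inner product.

The costs $c_1,\ldots,c_n$ are bounded measurable functions, and $c_0=0$. A partition is {\em stable} if it minimizes $Mo(A):=\sum_i\int_{A_i}c_i\,d\mu$ among the partitions with the same demand $M$. The minimal cost is $V(M)$. We use the following extension of Lyapunov's convexity theorem.

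\medskip\noindent
{\bf Theorem} \cite{DWW}: {\it Given finitely many finite non-atomic signed measures $\nu_l$, the arrays $(\nu_l(A_i))_{l,i}$, taken over all partitions $(A_i)_{i\in I}$, form a compact convex set.}

\medskip
Thus $\cM(n,\vmu)$ is compact and convex, stable partitions exist, and $V$ is convex and lower semicontinuous.

A price is an $n\times q$ matrix $P$ with rows $p_i$, and $p_0=0$. Put
$$u_i:=p_i\cdot\vzeta-c_i,\qquad \phi:=\max_{i\in I}u_i,\qquad \Phi(P):=\int_X\phi\,d\mu .$$
We say that $P$ {\em induces} $B$ if $u_i=\phi$ a.e.\ on $B_i$ for all $i$. Since $\Phi(P)=\max_B[P\cdot M(B)-Mo(B)]$, the function $\Phi$ is the Legendre transform of $V$. Hence $\partial\Phi(P)$ consists of the demands of the partitions induced by $P$.

Fix a feasible demand $M$ and a stable partition $A$ for it. The {\em duality gap}
\be\label{gap}
\Gamma(P):=\Phi(P)-P\cdot M+V(M)=\sum_{i\in I}\int_{A_i}(\phi-u_i)\,d\mu
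\ee
is convex, and $\inf\Gamma=0$ by Legendre duality. Its zeros are the {\em equilibrium prices}, namely the prices which induce a partition with demand $M$.

For a single layer an equilibrium always exists. For several layers the following is known; see also \cite[Section 3.6]{Go}.

\medskip\noindent
{\bf Theorem} \cite{Wo,GW}: {\it An equilibrium price exists if $M$ is in the relative interior of $\cM(n,\vmu)$. There are boundary demands and continuous costs without an equilibrium price.}

\medskip
In the second case every minimizing sequence of $\Gamma$ escapes to infinity, a phenomenon discussed in \cite{Wo}. Our subject is its rate.

\section{Approximate prices and sub-markets}
\begin{defi}
A price is an $\eps$-equilibrium if it induces a partition $B$ with $|M(B)-M|\le\eps$. We put
$$\Lambda(\eps):=1+\inf\{|P|;\ P \text{ is an $\eps$-equilibrium}\}.$$
\end{defi}
\begin{prob}\label{p1}
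For which demands and costs is there an equilibrium price?
\end{prob}
\begin{prob}\label{p2}
What is the order of $\Lambda(\eps)$ as $\eps\to0$?
\end{prob}
\begin{prob}\label{p3}
Let the agents adjust their offers according to their unmet demand:
\be\label{tat}
\dot P\in M-\partial\Phi(P)=-\partial\Gamma(P).
\ee
How do the prices and the partitions behave as $t\to\infty$?
\end{prob}

The unmet demand and the duality gap are related as follows.
\begin{lemma}\label{convert}
Let $Q$ be a price and $\eps>0$. Then $\Lambda(\eps)\le1+|Q|+\Gamma(Q)/\eps$. Every $\eps$-equilibrium $P$ satisfies $\Gamma(P)\le\Gamma(Q)+\eps(|P|+|Q|)$.
\end{lemma}
\begin{proof}
A price $P$ is an $\eps$-equilibrium iff $\partial\Gamma(P)$ contains a matrix of norm at most $\eps$. This holds at a minimizer of $\Gamma(P)+\eps|P|$, and comparing the minimizer with $Q$ gives the first claim. The second is the subgradient inequality.
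\end{proof}

We consider three assumptions.
\begin{description}
\item[A] $\mu(|\lambda\cdot\vzeta|\le s)\le Ks$ for every unit vector $\lambda\in\R^q$ and every $s>0$.
\item[B] $q\ge2$, $X$ is a $(q-1)$-dimensional convex body in the simplex $\{x\in\R^q_+;\sum x_j=1\}$, $\vzeta(x)=x$, and the density of $\mu$ lies between two positive constants.
\item[C] The costs are Lipschitz.
\end{description}
Assumption {\bf A} is a quantitative form of assumption {\bf ii} of \cite{GW}. It follows from {\bf B}, since either the gradient or the modulus of $\lambda\cdot x$ is then bounded below on $X$. Under {\bf B} we identify $p\in\R^q$ with the affine function $p\cdot x$ on $X$. All affine functions arise in this way.

We assume {\bf B} and {\bf C} until the end of Section \ref{main}. The positive constants $C,\kappa$, and those implied by $\asymp$, may depend on the cake, the demand and the cost.

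\paragraph{Groups.}
Let $J=\{i\in I;\ m_i\ne0\}$. We define recursively certain subsets $G\subset J$, called {\em groups}. The joint share $X_G=\cup_{i\in G}A_i$ of a group will be a convex body, the same for all partitions with demand $M$. The first group is $J$.

A price on a group $G$ is any family $P=(p_i)_{i\in G}$ of vectors in $\R^q$. The function
$$\Gamma_G^0(P):=\int_{X_G}\max_{i\in G}p_i\cdot x\,d\mu-\sum_{i\in G}p_i\cdot m_i$$
is sublinear and non-negative, so its zeros form a convex cone $\cN_G$. We have $P\in\cN_G$ iff $p_i\cdot x$ attains the maximum a.e.\ on $A_i$ for each $i\in G$. Here $A$ may be replaced by any partition with demand $M$.

The {\em children} of $G$ are the classes of the relation ``$p_i=p_j$ for all $P\in\cN_G$''. Fix $P^G$ in the relative interior of $\cN_G$ with different values $p^G_H$ on different children $H$. The convex sets
$$\{x\in X_G;\ p^G_H\cdot x=\max_{H'}p^G_{H'}\cdot x\}$$
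overlap in null sets and contain the respective shares $X_H$, so they are these shares. They have positive measure, and we declare the children to be groups.

A {\em leaf} is a group which is its own only child. Let $\cG_0=\{J\}$, and let $\cG_{l+1}$ consist of the children of the members of $\cG_l$. The {\em depth} $d\le n$ of $M$ is the first $l$ for which $\cG_l$ consists of leaves. None of this depends on the cost.

\paragraph{Sub-markets.}
Each group is a market with the cake $X_G$, and the restriction of $A$ is stable for it. For a price on $G$ put
$$\phi_G:=\max_{i\in G}u_i,\qquad \Gamma_G(P):=\sum_{i\in G}\int_{A_i}(\phi_G-u_i)\,d\mu,\qquad R_G(P):=1+\max_{i,j\in G}|p_i-p_j|.$$
As in (\ref{gap}), $\Gamma_G$ does not depend on the choice of the stable partition, and $\inf\Gamma_G=0$. It is Lipschitz in $P$, it is unchanged when one vector is added to all the $p_i$, and $\Gamma_H\le\Gamma_G$ for $H\subset G$. An {\em equilibrium of $G$} is a zero of $\Gamma_G$.

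For a leaf $L$ the function $\Gamma^0_L$ vanishes only when all the $p_i$ are equal. It is homogeneous and differs from $\Gamma_L$ by a bounded amount. Hence
\be\label{leaf}
R_L(P)\le C(1+\Gamma_L(P)),
\ee
and so every leaf has an equilibrium.

\begin{defi}
The index $k=k(M,c)$ is the first $l$ such that every group in $\cG_l$ has an equilibrium. Thus $0\le k\le d\le n$.
\end{defi}

The agents outside $J$ play no role. Indeed, $\Gamma_J\le\Gamma$ and $R_J(P)\le2(1+|P|)$. Conversely, given a price $P$ on $J$, fix $j\in J$, put $p_i=p_j-2\|c\|_\infty(1,\ldots,1)$ for $i\notin J$, and subtract $p_0$ from all rows. The resulting matrix $P'$ has $\Gamma(P')=\Gamma_J(P)$ and $|P'|\le CR_J(P)$. In particular, an equilibrium price exists iff $k=0$.

\section{Main results}\label{main}
Let $S_i$ be the closed support of $\mu|_{A_i}$, and let $e_i$ be the standard basis of $\R^I$. A {\em transfer} in a group $G$ is a triple $(x,i,j)$ with $i,j\in G$ and $x\in S_i$: agent $i$ hands $x$ to agent $j$. An {\em exchange} is a finite family of transfers, with weights $w_s>0$, which leaves every agent with the same amount of each layer:
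$$\sum_sw_s(e_{j_s}-e_{i_s})\otimes x_s=0.$$
It is {\em profitable} if $\sum_sw_s(c_{j_s}(x_s)-c_{i_s}(x_s))<0$. By Carath\'eodory's theorem it is enough to consider $nq+1$ transfers.

Exchanges are the usual substitute for cyclical monotonicity under linear constraints \cite{BJ,Za}. It matters here that the supports are closed. Two agents separated by a straight cut can trade two points of the cut against twice their midpoint, and this may be profitable although the partition is stable.

Our first theorem answers Problem \ref{p1}, and shows that the index can be read from the exchanges.
\begin{theorem}\label{exist}
Assume {\bf B}, {\bf C}. For every group $G$, and in particular for the whole market, the following are equivalent:
\begin{itemize}
\item[(a)] $G$ has an equilibrium.
\item[(b)] There is no profitable exchange in $G$.
\item[(c)] $\inf_PR_G(P)\Gamma_G(P)=0$.
\end{itemize}
\end{theorem}

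We prepare the proof by looking at the cuts. The convex bodies $X_L$, where $L$ runs over the leaves in $G$, tile $X_G$. An intersection $W=X_L\cap X_{L'}$ of dimension $q-2$ is a {\em wall}. Near a relative interior point of $W$, the two cells fill the two sides of its hyperplane. For a family $f=(f_L)$ of affine functions, the {\em bend} at $W$ is $b_W(f):=\partial_\nu(f_L-f_{L'})$, where $\nu$ is the unit normal pointing into $X_L$.

The points which lie in two cells, but not in the relative interior of a wall, form a set of codimension at least two. So almost every segment in $X_G$ passes from cell to cell only by crossing walls. Restricting to such segments and using continuity, we obtain two facts.
\begin{description}
\item[F1] Lipschitz functions on the cells which agree on all walls define a Lipschitz function on $X_G$.
\item[F2] Affine functions $f_L$ which agree on all walls and have non-negative bends define a convex function. It equals $\max_Lf_L$, so the price $p_i=f_L$ ($i\in L$) belongs to $\cN_G$.
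\end{description}

\begin{lemma}\label{wall}
Let $D$ be a ball in a hyperplane with unit normal $\nu$ and surface measure $\sigma$. Let $0<r\le1$ and $D^\pm=\{z\pm s\nu;\ z\in D,\ 0<s<r\}$. If $|w|$ and the Lipschitz constant of $w$ are at most $\ell$, then
$$\int_Dw^2\,d\sigma\le\frac{2\ell}{r}\left(\int_{D^+}w_-\,dx+\int_{D^-}w_+\,dx\right).$$
\end{lemma}
\begin{proof}
Let $z\in D$ and $a=|w(z)|$. On one of the two normal segments from $z$, the integrand on the right is at least $a-\ell s$. The integral of this function over $0<s<ra/\ell$ is at least $ra^2/(2\ell)$.
\end{proof}

Apply the lemma to $w=\phi_L-\phi_{L'}$, with $\ell=CR_G(P)$. For $i\in L$ we have $w_-\le\phi_G-u_i$, and for $i\in L'$ we have $w_+\le\phi_G-u_i$. Hence, for every closed ball $D$ in the relative interior of the wall,
\be\label{jump}
\int_D(\phi_L-\phi_{L'})^2\,d\sigma\le C_D\,R_G(P)\Gamma_G(P).
\ee

Choose an agent $i_L$ in each leaf, and write $\phi_L=f_L+g_L$ with $f_L=p_{i_L}\cdot x$. If $\Gamma_G(P)\le1$, then $|g_L|\le C$ by (\ref{leaf}). In that case we also have, for $T\ge1$,
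\be\label{bend}
|f_L-f_{L'}|\le T\ \text{ on } W\quad\Longrightarrow\quad b_W(f)\ge-CT .
\ee
Indeed, on a fixed cylinder $D^+\subset X_L$ we have $(\phi_{L'}-\phi_L)_+\ge-b_W(f)s-CT$, and the $\mu$-integral of the left side is at most $1$.

The main step is the following compactness property. The prices in it need not be bounded.
\begin{lemma}\label{closed}
Suppose that $\Gamma_G(P^s)\to0$, and that $\phi^s_L-\phi^s_{L'}\to0$ in $L^2_{loc}$ of the relative interior of every wall. Then $G$ has an equilibrium.
\end{lemma}
\begin{proof}
By (\ref{leaf}) we may assume that $p_i^s-p^s_{i_L}\to r_i$ for $i\in L$. Then $(r_i)_{i\in L}$ is an equilibrium of $L$, and $g_L^s$ converges uniformly to $g_L:=\max_{i\in L}(r_i\cdot x-c_i)$. For a family $f$ of affine functions let $P(f)$ be the price $p_i=f_L+r_i$, $i\in L$. Put
$${\cal E}:=\{f;\ f_L+g_L=f_{L'}+g_{L'}\ \text{on every wall }X_L\cap X_{L'}\}.$$
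Consider the linear map which sends $f$ to the restrictions of the differences $f_L-f_{L'}$ to the walls. Its range is finite-dimensional, and its values at $f^s$ converge to the restrictions of $g_{L'}-g_L$. So ${\cal E}$ is a non-empty affine space and $\dist(f^s,{\cal E})\to0$. Since $\Gamma_G$ is Lipschitz, we may assume that $f^s\in{\cal E}$ and $P^s=P(f^s)$.

We next separate the divergent part of $f^s$. By (\ref{bend}) the bends are bounded below. Along a subsequence they tend to $+\infty$ on some set ${\cal W}$ of walls and converge on the others. The affine map $f\mapsto(b_W(f))_{W\notin{\cal W}}$ on ${\cal E}$ has an affine right inverse on its range. Therefore
$$f^s=\tilde f^s+h^s,\qquad \tilde f^s\in{\cal E},\qquad \tilde f^s\to\tilde f\in{\cal E},$$
where the functions $h^s_L$ agree on all walls, their bends vanish outside ${\cal W}$, and their bends on ${\cal W}$ tend to $+\infty$. Fix one term $h=h^{s_0}$ whose bends on ${\cal W}$ are positive. By {\bf F2}, $F:=\max_Lh_L$ equals $h_L$ on $X_L$.

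Write $h_j=h_L$ for $j\in L$. The convex body $Z_j:=\{x\in X_G;\ h_j=F\}$ is the union of the cells $X_L$ with $h_L=h_j$. These cells are connected through walls. Such walls are not in ${\cal W}$, because $h$ does not bend there. Consequently $h_i=h_j$ implies $h_i^s=h_j^s$ for all $s$. For such $i,j$ the function $u_j-u_i$ is the same for $P(f^s)$ and for $P(\tilde f^s)$, and the integral of its positive part over $A_i$ is at most $\Gamma_G(P^s)$. In the limit, the functions $\tilde u_i$ of the price $P(\tilde f)$ satisfy
\be\label{inside}
\tilde u_j\le\tilde u_i\quad\text{a.e.\ on }A_i\quad\text{whenever }h_i=h_j .
\ee

It remains to add back a finite multiple of $h$. Let $U=\tilde f_L+g_L$ on $X_L$. By {\bf F1} this function is Lipschitz. It equals $\tilde u_i$ a.e.\ on $A_i$, since $r$ is an equilibrium of each leaf. By (\ref{inside}) and continuity, $\tilde u_j\le U$ on $Z_j$. Hence
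$$\tilde u_j-U\le C\dist(\cdot,Z_j)\quad\text{on }X_G.$$
Moreover, $\dist(\cdot,Z_j)\le C(F-h_j)$. This is clear if $Z_j=X_G$. Otherwise the convex function $\psi=\max\{h_i-h_j;\ h_i\ne h_j\}$ is negative at an interior point $y$ of $Z_j$, and $F-h_j=\psi_+$. If $\psi(x)>0$, then $x+\theta(y-x)\in Z_j$ for $\theta=\psi(x)/(\psi(x)-\psi(y))$, which gives the bound.

So for large $\tau$ we have $\tilde u_j+\tau h_j\le U+\tau F$ on $X_G$ for all $j$, with equality a.e.\ on $A_j$. Thus $P(\tilde f+\tau h)$ is an equilibrium.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
Clearly (a) implies (c). The converse follows from (\ref{jump}) and Lemma \ref{closed}, since $R_G\ge1$.

For an equilibrium, continuity gives $c_j(x)-c_i(x)\ge(p_j-p_i)\cdot x$ on $S_i$. Summing over an exchange proves (b).

Assume (b) and let $\eta>0$. The convex hull of the points $((e_j-e_i)\otimes x,\ c_j(x)-c_i(x))$, taken over all transfers, is compact. It misses the ray $\{0\}\times(-\infty,-\eta]$. Separate the two strictly by a functional $(z,\gamma)\mapsto\theta\gamma-P\cdot z$ which is larger on the hull. The hull contains the origin (take $i=j$), so $\theta>0$ and we may take $\theta=1$. Then $u_j-u_i<\eta$ on $S_i$ for all $i,j\in G$. Thus $\Gamma_G(P)\le\eta$. Since $X_L=\cup_{i\in L}S_i$, we also have $|\phi_L-\phi_{L'}|\le\eta$ on every wall. Let $\eta\to0$ and apply Lemma \ref{closed}.
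\end{proof}

We turn to Problem \ref{p2}.
\begin{theorem}\label{rate}
Assume {\bf B}, {\bf C}, and let $k=k(M,c)$. Then
$$\Lambda(\eps)\asymp\eps^{-1+2^{-k}},\qquad 0<\eps\le1 .$$
\end{theorem}
The lower bound comes from the fact that price differences inside a child force much larger ones in its parent.
\begin{lemma}\label{step}
If $H$ is a child of $G$ and $\Gamma_G(P)\le1$, then
$$R_H(P)\le C\left(1+\sqrt{R_G(P)\Gamma_G(P)}\right).$$
\end{lemma}
\begin{proof}
Let $T=1+\sqrt{R_G\Gamma_G}$. By (\ref{jump}) and the bound on $g_L$, the affine function $f_L-f_{L'}$ is $O(T)$ in $L^2$ of a fixed ball in the wall. It is therefore $O(T)$ on the whole wall. By (\ref{bend}), $b_W(f)\ge-CT$.

The hypotheses of {\bf F2} form a finite system of homogeneous linear equations and inequalities, and $f$ violates each of them by at most $CT$. Hoffman's lemma \cite{Ho} states that the distance to the solution set of such a system is at most a constant times the largest violation. So there is a solution within $CT$ of $f$. By {\bf F2} it lies in $\cN_G$, hence it takes a single value on $H$. Together with (\ref{leaf}) this gives $R_H\le CT$.
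\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
The case $k=0$ is clear. Let $k\ge1$ and $N=2^k$.

{\em Prices with a small gap are large.} Choose $G_{k-1}\in\cG_{k-1}$ without an equilibrium, and let $G_l\in\cG_l$ be its ancestors. Let $P$ be any price and $\gamma=\Gamma(P)>0$. Theorem \ref{exist} gives $R_{G_{k-1}}\ge\kappa/\gamma$. If $\gamma$ is small, then all the $R_{G_l}$ are large, and Lemma \ref{step} gives $R_{G_l}\ge\kappa R_{G_{l+1}}^2/\gamma$. By descending induction,
\be\label{lower}
R_{G_l}(P)\ge\kappa\,\Gamma(P)^{1-2^{k-l}}\quad(0\le l<k),\qquad\text{so}\qquad 1+|P|\ge\kappa\,\Gamma(P)^{1-N}.
\ee
After decreasing $\kappa$ this also holds when $\gamma$ is not small, since the left sides are at least $1$.

{\em Construction of prices.} Let $0<\delta\le1$. We claim that every $G\in\cG_l$, $l\le k$, has a price with $\Gamma_G\le C\delta$ and norm at most $C\delta^{1-2^{k-l}}$. For $l=k$ take an equilibrium. For $l<k$, join the prices already found for the children into a price $Q$ on $G$. Its functions $u_i$ are bounded by $S=C\delta^{1-2^{k-l-1}}$. Put $P=Q+\tau P^G$. This does not change the gaps of the children. On $X_H$ we have $\phi_{H'}-\phi_H\le2S-\tau|(p_H^G-p^G_{H'})\cdot x|$. Hence, by {\bf A},
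$$\Gamma_G(P)\le\sum_H\Gamma_H(Q)+\sum_{H\ne H'}\int_{X_H}\left(2S-\tau|(p^G_H-p^G_{H'})\cdot x|\right)_+d\mu\le C\delta+\frac{CS^2}{\tau}.$$
The choice $\tau=S^2/\delta$ proves the claim. For $l=0$ we obtain price matrices $Q_\delta$ with
\be\label{upper}
\Gamma(Q_\delta)\le C\delta,\qquad |Q_\delta|\le C\delta^{1-N}.
\ee

{\em Conclusion.} Take $\delta=\eps^{1/N}$. Lemma \ref{convert} and (\ref{upper}) give $\Lambda(\eps)\le C\delta^{1-N}$. If $P$ is an $\eps$-equilibrium with $|P|\le\delta^{1-N}$, they also give $\Gamma(P)\le C\delta$. Then $1+|P|\ge\kappa\delta^{1-N}$ by (\ref{lower}). So $\Lambda(\eps)\asymp\delta^{1-N}=\eps^{-1+1/N}$.
\end{proof}

Both theorems fail for H\"older costs. Let $q=2$ and $n=1$, identify $X$ with $[-1,1]$ with the uniform measure, and take $A_1=[0,1]$ and $c_1(y)=\operatorname{sgn}(y)|y|^\theta$, where $0<\theta<1$. No affine function lies above $c_1$ on $A_1$ and below it on $A_0$, so there is no equilibrium. Yet an exchange can move only the point $0$, and is never profitable. The prices $\tau y$ give $\Lambda(\eps)\le C\eps^{-(1-\theta)/2}$.

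The next statement says which indices occur. Its proof adapts the idea of \cite{GW} of testing the cost at finitely many points of a cut.
\begin{proposition}\label{generic}
Let $q\ge3$, and let $M$ have depth $d$. Then $k(M,c)=d$ for all Lipschitz costs outside a finite union of closed hyperplanes. Every value $0\le k\le d$ is taken by some Lipschitz cost.
\end{proposition}
\begin{proof}
We may assume $d\ge1$. Take $G\in\cG_{d-1}$ which is not a leaf, a wall $X_L\cap X_{L'}$ in it, and $2(n+1)^2+1$ collinear points on this wall. If $G$ has an equilibrium, then $\phi_L=\phi_{L'}$ on the wall. So there are $i\in L$ and $j\in L'$ with $u_i=u_j$ at three of the points. There $c_i-c_j$ agrees with an affine function, which is one of finitely many non-trivial linear conditions on $c$.

For the second claim we may ignore the normalization $c_0=0$, since only differences of costs matter. Put $c_i=\dist(\cdot,X_L)$ for $i$ in the leaf $L$. The zero price is an equilibrium of every group, so $k=0$. Given $1\le l\le d$, take $H\in\cG_l$ different from its parent $G$, and add $|x|^2$ to the costs of the members of $H$. The groups of $\cG_l$ keep their equilibria. An equilibrium of $G$ would take a single value on each leaf, because $\Gamma_L=\Gamma_L^0$. It would then make $|x|^2$ affine on a wall between $X_H$ and the rest of $X_G$. This is impossible, so $k=l$.
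\end{proof}

For Problem \ref{p3} we use the standard theory of gradient flows of convex functions \cite[Chapter III]{Br}. For every initial price, (\ref{tat}) has a unique Lipschitz solution. The unmet demand $\eps(t):=\dist(M,\partial\Phi(P(t)))$ is non-increasing, and $\frac{d}{dt}\Gamma(P(t))=-\eps(t)^2$ a.e. Constants may now depend on $P(0)$ as well.

\begin{theorem}\label{flow}
Assume {\bf B}, {\bf C} and $k\ge1$, and let $N=2^k$. For large $t$,
$$|P(t)|\asymp t^{\frac{N-1}{2N-1}},\qquad \eps(t)\asymp t^{-\frac{N}{2N-1}},\qquad \Gamma(P(t))\asymp t^{-\frac1{2N-1}}.$$
If, in addition, $\mu(\lambda\cdot x=c_i-c_j)=0$ for all $\lambda\in\R^q$ and all $i\ne j$ in $I$, then the partition $B(t)$ induced by $P(t)$ converges to the unique stable partition.
\end{theorem}
\begin{proof}
Fix $t\ge1$ and let $\delta=t^{-1/(2N-1)}$. By convexity, the derivative of $\frac12|P-Q_\delta|^2$ along the flow is at most $\Gamma(Q_\delta)-\Gamma(P)$. Since $\Gamma(P)$ decreases, (\ref{upper}) gives
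$$\tfrac12|P(t)-Q_\delta|^2+t\,\Gamma(P(t))\le\tfrac12|P(0)-Q_\delta|^2+t\,\Gamma(Q_\delta)\le C\delta^{2-2N}.$$
Thus $|P(t)|\le C\delta^{1-N}$ and $\Gamma(P(t))\le C\delta$. By (\ref{lower}) both bounds are of exact order. Next, $t\,\eps(2t)^2\le\Gamma(P(t))$ gives $\eps(2t)\le C\delta^N$. The lower bound for $\eps(t)$ follows from $\Lambda(\eps(t))\le1+|P(t)|$ and Theorem \ref{rate}.

Every stable partition gives $X_L$ to the leaf $L$, and is induced there by any equilibrium of $L$. The additional assumption excludes ties, so $A$ is unique. We have $M(B(t))\to M$, and
$$Mo(B(t))=V(M)-\Gamma(P(t))+P(t)\cdot(M(B(t))-M)=V(M)+O(\delta).$$
By \cite{DWW} the triples $(M(B),Mo(B),\dist(A,B))$ form a compact set. So every limit value of $\dist(A,B(t))$ is the distance from $A$ to a stable partition, which is zero.
\end{proof}

\section{Generalization to other cakes}
We now drop {\bf B} and {\bf C}, and look for bounds which do not depend on the demand. Samet \cite{Sa} proved that a non-atomic vector measure is an open map onto its range. Part (a) below is a quantitative version of this for partitions.

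\begin{theorem}\label{uniform}
Assume {\bf A}. There is $C=C(n,K)$ such that the following hold for every $M\in\cM(n,\vmu)$.
\begin{itemize}
\item[(a)] For every partition $A$ there is a partition $B$ with $M(B)=M$ and $\dist(A,B)\le C|M(A)-M|^{2^{-n}}$.
\item[(b)] For all measurable costs with $|c_i|\le1$ and all $0<\eps\le1$, we have $\Lambda(\eps)\le C\eps^{-1+2^{-n}}$.
\item[(c)] If $q=2$, the bound in (b) improves to $C\eps^{-1/2}$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) By \cite{DWW}, among the partitions with demand $M$ there is one, $B$, nearest to $A$. Let $a(x)$ and $b(x)$ be the owners of $x$ in $A$ and $B$. Put $v=(e_b-e_a)\otimes\vzeta$. No set $E\subset\{a\ne b\}$ of positive measure has $\int_Ev\,d\mu=0$. Otherwise, returning $E$ to its owners in $A$ would keep the demand and lower the distance.

For any non-empty $G\subset I$ let $Y_G=\{a\ne b,\ a\in G,\ b\in G\}$. Let $\eta_G\le2$ be the sum of the norms of the rows of $\int_{Y_G}v\,d\mu$. We show by induction on $|G|$ that
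\be\label{ind}
\mu(Y_G)\le C\eta_G^{\,2^{1-|G|}}.
\ee
For $G=I$ this is (a). We may assume $\mu(Y_G)>0$, so that $|G|\ge2$.

By Lyapunov's theorem for $(v,1)\,d\mu$, the integrals $\int_Ev\,d\mu$ over the sets $E\subset Y_G$ of positive measure form a convex set. It misses the origin, and lies in the space of families $(p_i)_{i\in G}$ with sum zero. Separation in this space gives such a family, not zero, with
$$(p_b-p_a)\cdot\vzeta\ge0\quad\text{a.e.\ on }Y_G .$$
Normalize it by $\max|p_i-p_j|=1$, so that $|p_i|\le1$. The graph which joins $i$ and $j$ when $|p_i-p_j|<1/n$ is disconnected. Split $G$ into non-empty parts $G',G''$ with no edge between them. If $i,j$ are in different parts and $E=A_i\cap B_j$, then {\bf A} gives
$$\eta_G\ge\int_E|(p_j-p_i)\cdot\vzeta|\,d\mu\ge\frac1n\int_0^\infty(\mu(E)-Ks)_+\,ds=\frac{\mu(E)^2}{2Kn}.$$
Hence $Y_G\setminus(Y_{G'}\cup Y_{G''})$ has measure at most $C\sqrt{\eta_G}$. The integrals of $v$ over $Y_{G'}$ and $Y_{G''}$ occupy different rows, so $\eta_{G'}+\eta_{G''}\le C\sqrt{\eta_G}$. The induction hypothesis for $G'$ and $G''$ now gives (\ref{ind}).

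(b) Let $\alpha=2^{-n}$. By (a), $V(M)-V(M')\le C_1|M-M'|^\alpha$ for all feasible $M'$. For $\tau=C_1\eps^{\alpha-1}$ the minimax theorem gives
$$\min_{|P|\le\tau}\Gamma(P)=\max_{M'}\left[V(M)-V(M')-\tau|M-M'|\right]\le C_1\eps^\alpha .$$
Apply Lemma \ref{convert}.

(c) Let $Q$ be any price and $\tau\ge1$. We find a price $P$ with $|P|\le C\tau$ and $\Gamma(P)\le\Gamma(Q)+C/\tau$. Since $\inf\Gamma=0$, the claim then follows from Lemma \ref{convert} with $\tau=\eps^{-1/2}$.

Regard the rows of $Q$ as affine functions $\ell_i$ of $y=\zeta_2\in[0,1]$, with $\ell_0=0$, and put $\psi_i=\max_j\ell_j-\ell_i$. Since $\min_j\psi_j=0$ and $|c_j|\le1$, the integrand in (\ref{gap}) is
\be\label{trunc}
\phi-u_i=\max_j\left(-\min(\psi_j,2)-c_j\right)+\psi_i+c_i .
\ee
Let $y_s$ run over $0$, $1$ and the at most $n$ kinks of $\max_j\ell_j$. Expanding the convex function $\psi_i$ around a minimum point gives
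$$\psi_i(y)=\gamma_i+\sum_s\left[a_{is}(y-y_s)_++b_{is}(y_s-y)_+\right],$$
with non-negative coefficients and with $a_{is}+b_{is}=w_s$ independent of $i$. At a kink, $w_s$ is the jump of the slope. At an endpoint one of the two terms vanishes on $[0,1]$, so any large $w_s$ will do.

Define $\psi_i'$ by the same formula with $\gamma_i'=\min(\gamma_i,2)$ and with coefficients satisfying
$$\min(a_{is},\tau)\le a'_{is}\le a_{is},\qquad \min(b_{is},\tau)\le b'_{is}\le b_{is},\qquad a'_{is}+b'_{is}=\min(w_s,2\tau).$$
Then $0\le\psi_i'\le\psi_i$, so $\min_i\psi_i'=0$. The functions $\ell_i'=\psi_0'-\psi_i'$ are affine and define a price $P$ with $|P|\le C\tau$. They satisfy $\max_j\ell_j'-\ell_i'=\psi_i'$.

If $y$ is at distance at least $2/\tau$ from all the $y_s$, every term whose value has changed is still at least $2$. There $\min(\psi_j',2)=\min(\psi_j,2)$, and (\ref{trunc}) does not increase. The remaining set has measure at most $C/\tau$ by {\bf A}, and on it (\ref{trunc}) increases by at most $2$.
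\end{proof}

For two layers, this proof gives a gap at most $\delta$ with prices of size $1/\delta$ times a polynomial in $n$. One more layer changes the situation completely. The following is an analogue of Khachiyan's semidefinite program with doubly exponential solutions (see \cite{PT}).

\begin{theorem}\label{example}
For every $q\ge3$ and $n\ge1$ there is a cake satisfying {\bf B} with a demand of depth $n$. Consequently $2^{-n}$ cannot be replaced by a larger number in Theorem \ref{uniform} (a) or (b).

For $q=3$ the cake may be taken to be the unit square, with costs $c_1=y_2^2$ and $c_2=\ldots=c_n=0$. Then $k=n$, and for an absolute constant $\delta_0>0$,
$$\Gamma(P)\le\delta_0\quad\Longrightarrow\quad|P|\ge2^{2^n}.$$
\end{theorem}
\begin{proof}
Take Lebesgue measure on $[0,1]^{q-1}$ and $\zeta_j=y_j/(q-1)$ for $j<q$. This satisfies {\bf B} after an affine identification. Let $\xi_j=y_1$ for odd $j$ and $\xi_j=y_2$ for even $j$. Let $s_j=1-2^{-j}$ for $0\le j\le n$, and $s_j=1$ for $j>n$. Cut strips off two sides alternately, starting with $A_n$:
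$$A_j=\{s_j\le\xi_j\le s_{j+2},\ \ \xi_{j+1}\le s_{j+1}\},\qquad j=n,\ldots,0 .$$
Let $M=M(A)$, and for a price put $h_j=(p_j-p_{j-1})\cdot\vzeta$. For $1\le j<n$ there are three contacts to consider. The cells $A_{j-1}$ and $A_j$ meet along $\{\xi_j=s_j\}$, and each of them meets $A_{j+1}$ along the perpendicular hyperplane $\{\xi_{j+1}=s_{j+1}\}$.

Suppose that $G=\{0,\ldots,l\}$ is a group, with $l\ge1$. For a price in $\cN_G$ the affine functions of adjacent cells agree on their contact. So for $j<l$ the function $h_j$ vanishes on both hyperplanes, and $h_j=0$. On the other hand, the price which is $\xi_l-s_l$ for agent $l$ and zero for the others lies in $\cN_G$. So the children of $G$ are $\{l\}$ and $\{0,\ldots,l-1\}$. Hence $d=n$. The leaves are single agents, so $A$ is the only partition with demand $M$ and is stable for every cost. Proposition \ref{generic} and Theorem \ref{rate} show that (b) is sharp. So is (a), since the derivation of (b) from (a) works for any exponent $\alpha\le1$.

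Now let $q=3$, with the stated costs. From here on all constants are absolute. Put $R_j=1+\max_{1\le i\le j}\|h_i\|_\infty$, and assume $\Gamma(P)\le1$. On the segment $\{y_1=\frac12,\ 0\le y_2\le\frac34\}$ between $A_0$ and $A_1$, the function $y_2^2$ is at a positive $L^2$ distance from the affine functions. Lemma \ref{wall} with $w=u_1-u_0$ therefore gives
\be\label{start}
R_1\Gamma(P)\ge\kappa .
\ee
For the same reason the group $\{0,1\}\in\cG_{n-1}$ has no equilibrium, so $k=n$.

Let $1\le j<n$ and $r=2^{-j-2}$. Each of the three contacts contains a segment $D$ of length $r$ for which $D^+$ and $D^-$ lie in the two adjacent cells. Apply Lemma \ref{wall} to the difference of their functions $u_i$, with $\ell=CR_{j+1}$. It shows that the difference of their affine functions has mean square at most $Cr^{-2}R_{j+1}$ on $D$. This difference is then at most $Cr^{-2}\sqrt{R_{j+1}}$ on the whole chord of the square through $D$.

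It follows that $h_j$ obeys such a bound on two perpendicular chords, hence on the square. The bound increases with $j$, so for some $C_0\ge1$,
$$R_j^2\le C_0\,16^jR_{j+1}.$$
The numbers $T_j=R_j/(C_016^{j+1})$ thus satisfy $T_{j+1}\ge T_j^2$. By (\ref{start}), $T_1\ge4$ if $\Gamma(P)$ is at most a suitable $\delta_0$. Then $T_n\ge2^{2^n}$, and $1+2|P|\ge R_n\ge16T_n$ completes the proof.
\end{proof}

The entries of this demand are rational numbers with $O(n)$ digits. A price which certifies the optimal cost to within $\delta_0$ has exponentially many.

The convexity of the cake was used in the lower bounds and in Lemma \ref{closed}. We have not determined the rate for an individual demand without it.

\medskip\noindent
{\bf Question}: {\it Suppose that $\vzeta(X)$ is a curved surface in the simplex, as for a planar cake with four or more analytic layers. Which rates $\Lambda(\eps)$ occur for analytic costs?}

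\end{document}
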